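# The Multivariate k-Nearest Neighbor Estimate under Uniform Mixing with No Rate: Berry–Esseen Bounds at Almost Every Point and at the Forecast Origin

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for nearest neighbor forecasts usually rest on a mixing rate that the forecaster cannot check. We study stationary φ-mixing series with no rate. The regression function and a positive design density are $C^p$ in dimension $d$, the kernel has order $p$, and $k=O(n^{2p/(2p+d)})$ tends to infinity.

If the conditional variance is locally bounded and regressor values never repeat, the $k$-nearest neighbor estimate has the normal limit of the independent case at almost every point. When $k$ grows at least like a power of $n$, it also has the same asymptotic mean squared error.

For such $k$, assume further a continuous kernel, local bounds on all conditional moments, a nondegenerate variance and a bound on near repetitions. The Kolmogorov distance from the studentized estimate to the normal law is then $O(n^\epsilon(k^{-1/2}+\sqrt{k/n}))$, plus a bias term, for every $\epsilon>0$ and however slowly the series mixes. This holds at almost every point, and at the last observed state given that it lies in a fixed compact set. Examples in dimension one show that the exponent in $\sqrt{k/n}$ is best possible and that "almost every" cannot become "every".

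**Keywords:** Nearest neighbors - Uniform mixing - Asymptotic normality - Berry–Esseen bound - Confidence intervals - Forecasts.

## 1 Introduction

A forecast of an economic indicator is of limited use without a measure of its precision. The nearest neighbor ($k$-NN) method forecasts without a parametric model: it finds the $k$ past states closest to the present one and averages what followed them. Its precision depends on the serial dependence of the data, and a sample says little about dependence at long lags.

Guégan and Rakotomarolahy (2009, Theorem 2.1) state a result that avoids this difficulty. For a φ-mixing series with $C^p$ characteristics, embedded in dimension $d$, they assert asymptotic normality and a mean squared error $O(n^{-Q})$, where $Q=2p/(2p+d)$. No mixing rate is assumed. We show in Section 3 that both conclusions can fail at an individual point.

We prove that, with a kernel of order $p$, a locally bounded variance and no repeated states, both hold at almost every point, with the constants of the independent case. Our main result goes further. Under stronger conditions on moments and on near repetitions, the normal approximation has a polynomial error bound whose order does not involve the mixing coefficients. The bound remains valid at the random point from which the forecast is made, on compact sets.

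For independent data, asymptotic normality is due to Mack (1981) and Stute (1984), and Portier (2021) gives a functional version. For time series, Yakowitz (1987) bounds the quadratic error. Yoshihara (1988), Boente and Fraiman (1990) and Mehra *et al.* (1991) prove normality of nearest neighbor estimates, and Bradley (1983) and Masry and Fan (1997) treat fixed bandwidths. Gao *et al.* (2026) study the neighbor radius. These works often allow weaker types of mixing than ours, but they restrict the decay of the dependence.

Peligrad (1985) and Peligrad and Utev (1997) need no φ-mixing rate. They normalize by the unknown standard deviation and give no error bound. The closest Berry–Esseen bounds known to us are those of Rio (1996), for sums with $\sum j\phi(j)<\infty$, and of Williams and Hafouta (2026), for nonlinear statistics with sufficiently fast polynomial decay of φ.

Section 2 defines the estimate and states the theorems. Section 3 applies the method to two series that mark their limits. Section 4 concludes, and the Appendix contains the proofs.

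## 2 Estimation of a Regression with No Mixing Rate

Given a real series $(X_t)_{t\in\mathbb Z}$, put $\underline X_t=(X_{t-d+1},\dots,X_t)$, $Y_t=X_{t+1}$ and $Z_t=(\underline X_t,Y_t)$. The proofs apply to any sequence $(Z_t)$ in $\mathbb R^d\times\mathbb R$ satisfying the assumptions below, so they also cover direct forecasts at a fixed horizon. We observe $Z_1,\dots,Z_n$, and the forecast origin is $\underline X_{n+1}$. Let
$$m(x)=E[Y_0\mid \underline X_0=x],\qquad \sigma^2(x)=\operatorname{Var}(Y_0\mid \underline X_0=x).$$
With $\mathcal F_t=\sigma(Z_s,s\le t)$, let $\phi(j)$ be the supremum of $\|P(F\mid\mathcal F_0)-P(F)\|_\infty$ over $F\in\sigma(Z_s,s\ge j)$. We assume:

- (i) $(Z_t)$ is strictly stationary and $\phi(j)\to0$.
- (ii) The law $\mu$ of $\underline X_0$ has a density $h$. On an open set $\mathcal O$, $h>0$, and $h$ and $m$ are $C^p$ for an integer $p\ge1$.
- (iii) $\sigma^2$ is locally bounded on $\mathcal O$.
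- (iv) $P(\underline X_j=\underline X_0)=0$ for every $j\ge1$.

Let $c_d$ be the volume of the unit ball. The kernel $K$ is $C^1$ on the closed unit ball, is zero outside it, and satisfies
$$\int K=c_d,\qquad \int u^\alpha K(u)\,du=0\quad(0<|\alpha|<p).$$
Uniform weights qualify for $p\le2$. For $p\ge3$ the kernel must change sign. Put $\kappa=c_d^{-1}\int K^2$.

Let $R$ be the $k$th smallest of the distances $\|\underline X_t-x\|$, $1\le t\le n$, and define
$$w_t=\frac{K((\underline X_t-x)/R)}{\sum_{s=1}^nK((\underline X_s-x)/R)},\qquad m_n(x)=\sum_{t=1}^nw_tY_t .$$
A ratio with zero denominator is set to zero. Since signed weights can make the denominator small, $m_n(x)$ is truncated to $[-n,n]$. The standard error and the studentized estimate are
$$s_n(x)=\Big(\sum_tw_t^2(Y_t-m_n(x))^2\Big)^{1/2},\qquad T_n(x)=\frac{m_n(x)-m(x)}{s_n(x)}.$$
The bias constant is
$$\beta(x)=(c_dh(x))^{-1-p/d}\sum_{|\alpha|=p}\frac{\partial^\alpha[(m-m(x))h](x)}{\alpha!}\int u^\alpha K(u)\,du .$$

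**Theorem 2.1.** *Assume (i)–(iv). There is a Lebesgue null set, depending only on the law of the series, such that for every $x\in\mathcal O$ outside it and every $k\to\infty$ with $k=O(n^Q)$,*
$$\sqrt k\,\big(m_n(x)-m(x)-\beta(x)(k/n)^{p/d}\big)\to_{\mathcal D}\mathcal N(0,\kappa\sigma^2(x)),\tag{2.1}$$
*and $ks_n^2(x)\to\kappa\sigma^2(x)$ in probability.*

*If $k\ge n^\eta$ for some $\eta>0$, the first two moments in (2.1) also converge. In particular, for $k=\lfloor n^Q\rfloor$,*
$$n^{Q/2}(m_n(x)-Em_n(x))\to_{\mathcal D}\mathcal N(0,\kappa\sigma^2(x)),$$
$$n^QE(m_n(x)-m(x))^2\to\kappa\sigma^2(x)+\beta^2(x).$$

For the error bound we strengthen (iii) and (iv), and leave (i) unchanged:

- (iii′) $1/\sigma^2(x)$ and $E[|Y_0|^v\mid\underline X_0=x]$, for every $v\geq 1$, are locally bounded on $\mathcal O$.
- (iv′) $\sup_{j\ge1}P(\|\underline X_j-\underline X_0\|\le\rho)=O(\rho^d)$ as $\rho\to0$.

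Condition (iv′) holds when the differences $\underline X_j-\underline X_0$ have uniformly bounded densities.

**Theorem 2.2.** *Assume (i), (ii), (iii′), (iv′), and $n^\eta\le k=O(n^Q)$ for some $\eta>0$. Let $\delta_n=k^{-1/2}$ if $K$ vanishes on the unit sphere, and $\delta_n=k^{-1/4}$ otherwise. For any $\epsilon>0$ put*
$$\varepsilon_n=n^\epsilon\big(\delta_n+\sqrt{k/n}\big)+\sqrt k\,(k/n)^{p/d}.$$

1. *For almost every $x\in\mathcal O$,*
$$\sup_z|P(T_n(x)\le z)-\Phi(z)|=O(\varepsilon_n).\tag{2.2}$$
2. *For every compact $D\subset\mathcal O$ with $\mu(D)>0$,*
$$\sup_z\big|P\big(T_n(\underline X_{n+1})\le z\mid\underline X_{n+1}\in D\big)-\Phi(z)\big|=O(\varepsilon_n).\tag{2.3}$$

Here $\Phi$ is the standard normal distribution function. The implied constants depend on the series, on $\epsilon$, and on $x$ or $D$.

Both theorems rest on Lemma A.2. It attaches to every φ-mixing series one finite measure $\lambda$ that bounds the influence of the past on future visits to any set. About $n/k$ disjoint neighborhoods must share the mass of $\lambda$, so a typical one receives mass of order $k/n$. The resulting error is the square root of that mass.

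**Corollary 2.1.** *Let $I_n(x)$ be the interval $m_n(x)\pm\Phi^{-1}(1-\alpha/2)\,s_n(x)$, where $0<\alpha<1$.*

1. *In the setting of Theorem 2.1, suppose $\sigma(x)>0$ and either $k=o(n^Q)$ or $\beta(x)=0$. Then $P(m(x)\in I_n(x))\to1-\alpha$.*
2. *In the setting of Theorem 2.2, the coverage is $1-\alpha+O(\varepsilon_n)$ at almost every $x\in\mathcal O$. The same holds for the coverage of $m(\underline X_{n+1})$ by $I_n(\underline X_{n+1})$, given $\underline X_{n+1}\in D$.*

For example, if $p\ge d$, $k=\lfloor\sqrt n\rfloor$ and $K$ vanishes on the sphere, the coverage error in part 2 is $O(n^{-1/4+\epsilon})$.

## 3 Application: Two Series with Weak Feedback

We now apply the estimate to series whose consecutive values are independent, but which remember what followed earlier visits to the same region.

**Theorem 3.1.** *Let $d=1$, $p=2$, $K>0$ on $(-1,1)$, and $k=\lfloor n^\gamma\rfloor$. In each case below there is a bounded series satisfying (i), (ii), (iii′), (iv′) on $\mathcal O=(-1,1)$, with $X_0,X_1$ independent, $h\in C^\infty(\mathbb R)$ and $m=0$, that has the stated property.*

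1. *If $0<\gamma<1$, then $\sqrt k(m_n(0)-z_n)$ is not tight, whatever the constants $z_n$. In particular $\limsup kE\,m_n(0)^2=\infty$.*
2. *If $1/2<\gamma<3/4$ and $K(\pm1)=0$, then along a subsequence the left sides of (2.2) and (2.3) eventually exceed $n^{-\epsilon}\sqrt{k/n}$. This holds for every $\epsilon>0$, every $x\in\mathcal O$ and every $D$ as in Theorem 2.2.*

With uniform weights and $\gamma=4/5$, the first series satisfies all the hypotheses of Guégan and Rakotomarolahy (2009, Theorem 2.1) and violates both conclusions at $x=0$. An exceptional set is therefore unavoidable. In the range of part 2, $\sqrt{k/n}$ is the leading term of $\varepsilon_n$, so Theorem 2.2 is sharp there up to factors $n^\epsilon$.

## 4 Conclusion

Under the assumptions of Section 2, the confidence interval designed for independent data is valid for φ-mixing series at almost every point. Under (iii′) and (iv′), with $k$ a power of $n$ below $n^Q$, it is polynomially accurate there and, on compact sets, at the forecast origin.

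We have not determined the exact form of the factor $n^\epsilon$, or whether $k^{-1/4}$ can be replaced by $k^{-1/2}$ for uniform weights. General rank-based weights and a data-driven $k$ are not covered.

## APPENDIX: Proofs of the Theorems and of Corollary 2.1

Let $\pi$ be the law of $Z_0$ and $S_L(g)=\sum_{t=1}^L(g(Z_t)-\pi g)$. For functions, $\|g\|_v$ is the $L^v(\pi)$ norm and $\|g\|_\infty$ the supremum. Fix $q$ with $\phi(q)\le1/4$. A *dyadic* number is a power of two. The positive constants $C,c$ do not depend on $n$, which is taken large. We write $u\preceq u'$ if $u\le C_\epsilon n^\epsilon u'$ for every $\epsilon>0$, and $O(n^{-\infty})$ for a quantity that is $O(n^{-A})$ for every $A$.

We use Theorem 1.1 of Shao (1995). For $v\ge2$, with $\varrho(\cdot)$ the maximal correlation coefficients and $C$ depending only on $v$ and $\varrho$,
$$E\max_{l\le L}|S_l(g)|^v\le CL^{v/2}e^{C\sum_{2^i\le L}\varrho(2^i)}\|g\|_2^v+CLe^{C\sum_{2^i\le L}\varrho(2^i)^{2/v}}\|g\|_v^v .$$
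Since $\varrho\le2\sqrt\phi\to0$ (Bradley 2005, (1.13)), for every $\epsilon>0$,
$$\big\|\max_{l\le L}|S_l(g)|\big\|_v\le C_{v,\epsilon}L^\epsilon\big(L^{1/2}\|g\|_2+L^{1/v}\|g\|_v\big).\tag{A.1}$$

The stopping arguments below are of a type used by Peligrad (1985). Domination by a single measure is in the spirit of Pietsch (1967), and of the variance bound of Viennet (1997) for summable mixing. Lemma A.3 combines Lindeberg's telescoping, as in Rio (1996), with dyadic blocks of conditional expectations, as in Peligrad and Utev (2005).

### Preliminary lemmas

**Lemma A.1.** *Let $N_L(A)=\#\{1\le t\le L:Z_t\in A\}$, with $L\pi(A)\le1/4$. Then, for $J\ge1$,*
$$EN_L(A)^4\le CL\pi(A),\qquad \sum_{j=J}^LP(Z_j\in A\mid\mathcal F_0)\le C(\phi(J)+L\pi(A)).$$

**Proof.** Given $\mathcal F_t$, $t\ge0$, a visit to $A$ during $[t+q,L]$ has probability at most $1/2$. Apply this at the first visit in $[J,L]$, then at the first visit at least $q$ steps later, and so on. Given $\mathcal F_0$, the probability of more than $iq$ visits in $[J,L]$ is thus at most $2^{-i}$ times the probability of at least one. The latter is at most $\phi(J)+L\pi(A)$, and its mean is at most $L\pi(A)$. ∎

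Using regular conditional laws, define the random signed measure
$$\nu_L=\sum_{t=1}^LP(Z_t\in\cdot\mid\mathcal F_0)-L\pi .$$

**Lemma A.2.** *Assume (i). There are a finite measure $\lambda$ and, for dyadic $L$, numbers $M_L$ and $\mathcal F_0$-measurable random measures $\Lambda_L$ such that*
$$M_L\le C_\epsilon L^{1/2+\epsilon}\ \ (\epsilon>0),\qquad \Lambda_L(\mathbb R^{d+1})\le C,\qquad E\Lambda_L\le(1+\log_2L)^2\lambda .$$
*Almost surely, for all Borel sets $A$ and all bounded Borel $g$ vanishing off $A$,*
$$|\nu_L(g)|\le M_L\|g\|_2\,\Lambda_L(A)^{1/2}+\|g\|_\infty\Lambda_L(A).$$

**Proof.** Put $M=M_L=1+4\sup_{\|g\|_2\le1}\|\max_{l\le L}|S_l(g)|\|_2$, which is bounded as required by (A.1).

Let $g$ be real with $|g|\le1$, and put $y=M\|g\|_2/2+2q$. If $\max_{t<l\le L}|S_l-S_t|>y$, then $\max_{t+q\le l\le L}|S_l-S_{t+q}|>M\|g\|_2/2$. The second event has probability at most $1/4$, hence at most $1/2$ given $\mathcal F_t$.

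Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $l>\tau_i$ with $|S_l-S_{\tau_i}|>y$. Then $P(\tau_i\le L\mid\mathcal F_0)\le2^{-i}$ and $|S_L|\le(y+2)\#\{i\ge0:\tau_i\le L\}$. Therefore
$$|\nu_L(g)|\le M\|g\|_2+4q+4.\tag{A.2}$$
Outside one null event, (A.2) holds for all rational simple functions bounded by 1 on a countable generating algebra. By approximation in $L^2(\pi+|\nu_L|)$, it holds for all real Borel $g$ with $|g|\le1$.

Write the Lebesgue decomposition $\nu_L=w\pi+\nu^\perp$. Here $\nu^\perp\ge0$, and $w$ can be chosen jointly measurable because the Borel σ-field is countably generated. Define
$$\Lambda_L=\min(w^2/M^2,|w|)\,\pi+\nu^\perp,$$
and let $s$ be its total mass. Take $g=1$ on a $\pi$-null set carrying $\nu^\perp$, and elsewhere let $g$ be $w/M^2$ truncated to $[-1,1]$. Then $\nu_L(g)=s$ and $M^2\|g\|_2^2\le s$. So (A.2) gives $s\le\sqrt s+4q+4$, whence $s\le C$.

Set $\lambda=\sum_{i\ge0}(i+1)^{-2}E\Lambda_{2^i}$. The last assertion follows from Cauchy–Schwarz for the part of $w\pi$ on $\{|w|\le M^2\}$, and from the trivial bound for the rest of $\nu_L$. ∎

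Fix a compact $D\subset\mathcal O$ and put $a=k/n$, so that $1/n\le a\le Cn^{Q-1}$. Let $B(x,\rho)=\{(u,y):\|u-x\|\le\rho\}$. For $x\in D$ define $r$ by $\pi(B(x,r))=a$, and put
$$B=B(x,2r),\qquad \vartheta=1+\lambda(B)/a,\qquad \Gamma=\sum_{1\le j\le a^{-1/2}}P(Z_0\in B,Z_j\in B).$$
Uniformly on $D$, $c_dh(x)r^d\sim a$ and $\pi(B)\le Ca$.

Let $L\le2n$ be dyadic, $v\ge2$, $W$ be $\mathcal F_0$-measurable, and $g$ vanish off $B$. Lemma A.2 and Hölder's inequality give
$$|E[WS_L(g)]|\preceq\vartheta\big(\sqrt{La}\,\|W\|_2\|g\|_2+a^{1-1/v}\|W\|_v\|g\|_\infty\big).\tag{A.3}$$

**Lemma A.3.** *Let $f$ be real, with $|f|\le1_B$ and $\pi f=0$. For $\theta\in\mathbb R$ put $\psi=\pi e^{\mathrm i\theta f}$. For every $\epsilon>0$, uniformly in $x\in D$, $f$ and $\theta$,*
$$|Ee^{\mathrm i\theta S_n(f)}-\psi^n|\le\big(\Gamma+C_\epsilon n^\epsilon\vartheta a^{3/2}\big)\,\theta^2\sum_{t=0}^{n-1}|\psi|^t .$$

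**Proof.** Put $g=e^{\mathrm i\theta f}-1$ and $\bar g=g-\pi g$, so that $|g|\le|\theta|1_B$. Put $H_t=\psi^{n-1-t}e^{\mathrm i\theta S_t(f)}$ for $0\le t<n$, and $H_t=H_0$ for $t<0$. Let $N\in[n,2n)$ be dyadic. By telescoping, and since $H_0$ is constant,
$$Ee^{\mathrm i\theta S_n(f)}-\psi^n=\sum_{t=n-N}^{n-1}E[(H_t-H_0)\bar g(Z_{t+1})].$$
Let $t[L]$ be the largest integer at most $t$ that is congruent to $n$ modulo $L$. Let $L_0$ be the largest dyadic number at most $a^{-1/2}$. As $t[N]\le0$,
$$H_t-H_0=(H_t-H_{t[L_0]})+\sum_{L_0\le L<N,\ L\text{ dyadic}}(H_{t[L]}-H_{t[2L]}).$$
For $0\le s\le t$,
$$|H_t-H_s|\le|\psi|^{n-1-t}\big(|\theta||S_t(f)-S_s(f)|+|1-\psi^{t-s}|\big).\tag{A.4}$$
Also $|1-\psi|\le\pi(B)\min(|\theta|,\theta^2/2)$ and $|1-\psi^l|\le2$. Hence
$$|1-\psi^l|\le|\theta|\min\{l\pi(B),\sqrt{l\pi(B)}\}.$$

*Short lags.* Since $|\bar g|\le|\theta|(1_B+\pi(B))$, (A.4) gives
$$E|(H_t-H_{t[L_0]})\bar g(Z_{t+1})|\le|\psi|^{n-1-t}\theta^2\big(\Gamma+3L_0\pi(B)^2\big).$$
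The left side vanishes for $t<0$, and $L_0\pi(B)^2\le Ca^{3/2}$.

*Level $L$.* The difference $H_{t[L]}-H_{t[2L]}$ vanishes unless $t[L]=s=n-jL>0$ with $j$ odd. It then equals the $\mathcal F_s$-measurable variable $W=H_s-H_{s-L}$ for all $t\in[s,s+L)$. By (A.1) and (A.4),
$$\|W\|_v\preceq|\psi|^{jL-1}|\theta|\big((La)^{1/2}+(La)^{1/v}\big).$$
By (A.3) and stationarity, the contribution of this block is
$$\preceq\vartheta|\psi|^{jL-1}\theta^2\big(La^{3/2}+a^{-1/v}L^{1/2}a^{3/2}+aL^{1/v}\big)\le Cn^{1/v}\vartheta|\psi|^{jL-1}\theta^2La^{3/2},$$
because $L\sqrt a\ge1/2$. Finally, $L\sum_{j:\,0<jL<n}|\psi|^{jL-1}\le\sum_{t<n}|\psi|^t$, there are $O(\log n)$ levels, and $v$ is arbitrary. ∎

The next lemma allows Theorem 2.1 to use second moments only.

**Lemma A.4.** *Fix $x$ with $\vartheta=O(1)$. Then $\|S_n(g)\|_2\le C\sqrt n\,\|g\|_2$ for all real $g\in L^2(\pi)$ vanishing off $B$.*

**Proof.** By the binary expansion of $n$, it suffices to prove $\|S_N(g)\|_2\le C\sqrt N\|g\|_2$ for dyadic $N\le n$. For $j\ge0$ put
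$$b_j=\inf\{y\ge0:\pi(|g|>y)\le2^{-j}\},\qquad A_j=\{b_j<|g|\le b_{j+1}\},$$
and let $g_j=g1_{A_j}$ and $e_j=2^{-j/2}b_{j+1}$. Then $g=\sum g_j$ in $L^2$, and
$$\pi(A_j)\le2^{-j},\quad\|g_j\|_\infty\le2^{j/2}e_j,\quad\|g_j\|_2\le e_j,\quad\sum e_j^2\le4\|g\|_2^2 .$$
The last bound holds because $b_j$ is the decreasing rearrangement of $|g|$ at $2^{-j}$. Moreover $e_j=0$ unless $2^j\ge c/a$.

For $i\le j$ with $e_ie_j\ne0$, put $c_{ij}(L)=E[S_L(g_i)S_L(g_j)]/L$. Let $L_j$ be the largest dyadic number at most $\min(N,2^j\sqrt a)$.

*From $L_j$ to $N$.* Suppose $L_j<N$. This concerns $O(\log n)$ indices $j$, and implies $2^j\le2L_j/\sqrt a$. For dyadic $L\in[L_j,N)$, the quantity $2L(c_{ij}(2L)-c_{ij}(L))$ is a sum of two covariances between adjacent blocks. By (A.1) and (A.3) with $v=2$, each has modulus
$$\preceq\sqrt{La}\,(\sqrt L+2^{j/2})e_ie_j\preceq La^{1/4}e_ie_j.$$
Thus $\sum_{i\le j}|c_{ij}(N)-c_{ij}(L_j)|\preceq a^{1/4}\|g\|_2^2$.

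*The value at $L=L_j$.* Since $S_L(g_i)$ is centered, Hölder's inequality and Lemma A.1 give
$$L|c_{ij}(L)|\le\|S_L(g_i)\|_4\,2^{j/2}e_j\|N_L(A_j)\|_{4/3}\le C\|S_L(g_i)\|_4\,L^{3/4}2^{-j/4}e_j .$$

If $L2^{-i}\le1/4$, Lemma A.1 gives $\|S_L(g_i)\|_4\le CL^{1/4}2^{i/4}e_i$. Then $|c_{ij}(L)|\le C2^{-(j-i)/4}e_ie_j$, and these terms sum to at most $C\|g\|_2^2$.

Otherwise $2^i<4n$, and (A.1) gives $\|S_L(g_i)\|_4\preceq\sqrt L\,e_i$. Then
$$|c_{ij}(L)|\preceq\min(\sqrt a,n2^{-j})^{1/4}e_ie_j .$$
By Cauchy–Schwarz in $i$ and in $j$, the sum of these terms is $\preceq a^{1/8}\|g\|_2^2$. As $a\le Cn^{Q-1}$, the lemma follows. ∎

For $i,j\in\{0,1,2\}$ define
$$g^{ij}_{x,\rho}(u,y)=K\Big(\frac{u-x}\rho\Big)^i(y-m(x))^j\,1\{\|u-x\|\le\rho\},\qquad F_{ij}(\rho)=\sum_{t=1}^ng^{ij}_{x,\rho}(Z_t).$$

**Lemma A.5.** *Assume (i), (ii), (iii′), and let $\epsilon>0$. With probability $1-O(n^{-\infty})$,*
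$$\Big|\sum_{t\in J}(g(Z_t)-\pi g)\Big|\le n^\epsilon\big(1+|J|^{1/2}\|g\|_2\big)$$
*for all integer intervals $J\subset[-n,n]$ and all $g=g^{ij}_{x,\rho}$ or $g=g^{ij}_{x,\rho}-g^{ij}_{x,\rho'}$, with $x\in D$ and $\rho,\rho'\in[r/2,2r]$. For $j=0$, (iii′) is not needed.*

**Proof.** For one interval and one function whose $L^v$ norms are bounded in $n$, use (A.1) with large $v$ and Markov's inequality.

Cut the parameter set into polynomially many pieces of diameter at most $n^{-3}$. On each piece, $g$ differs from a fixed representative by at most
$$g^*=C(1+|y|^j)(n^{-2}1_{B(x,3r)}+1_H),$$
where $x$ belongs to the representative, and $H$ restricts $u$ to two spherical shells of thickness $O(n^{-3})$. We have $\pi g^*+\|g^*\|_2^2\le C/n$. Apply the single bound, with $\epsilon/2$, to every interval, every representative and every $g^*$, and take a union bound. ∎

We record some elementary facts. When $F_{10}(R)>0$, the error of the untruncated estimate is $F_{11}(R)/F_{10}(R)$, and the triangle inequality gives
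$$\big|F_{10}(R)s_n(x)-F_{22}(R)^{1/2}\big|\le|m_n(x)-m(x)|\,F_{20}(R)^{1/2}.\tag{A.5}$$
Let $\tau\to0$. Uniformly in $x\in D$ and $|\rho/r-1|\le\tau$, Taylor's formula and the conditions on $K$ give
$$EF_{10}(\rho)=k(1+o(1)),\qquad EF_{11}(\rho)=ka^{p/d}(\beta(x)+o(1)),\tag{A.6}$$
$$|g^{ij}_{x,\rho}-g^{ij}_{x,r}|\le C(1+|y|^j)\big(\tau1_B+1\{|\,\|u-x\|-r|\le\tau r\}\big).\tag{A.7}$$
The last indicator has mean $O(\tau a)$. It can be dropped if $i\ge1$ and $K$ vanishes on the sphere. Also,
$$|R/r-1|>\tau\ \Longrightarrow\ \max_\pm|S_n(g^{00}_{x,(1\pm\tau)r})|\ge c\tau k.\tag{A.8}$$

The leading term of the estimate will be $S_n(f)$, where
$$f=f_x=g^{11}_{x,r}-a^{-1}\pi(g^{11}_{x,r})\,1_{B(x,r)}.$$
The coefficient $a^{-1}\pi(g^{11}_{x,r})$ is $O(a^{p/d})=O(k^{-1/2})$.

Let $f^b$ be $f1\{|f|\le b\}$, centered in the same way by a multiple of $1_{B(x,r)}$. Then $|f^b|\le2b$ and $\pi f^b=0$. Since this centering is an orthogonal projection, $\|f-f^b\|_2\le\|f1\{|f|>b\}\|_2$.

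### Proof of Theorem 2.1

*1. The null set.* By Lebesgue's differentiation theorem, almost every $x\in\mathcal O$ is a Lebesgue point of $\sigma^2$ and satisfies, as $\rho\to0$,
$$\lambda(B(x,\rho))=O(\rho^d),\qquad P(Z_0,Z_j\in B(x,\rho))=o(\rho^d)\quad(j\ge1),$$
$$\lim_{b\to\infty}\limsup_{\rho\to0}\rho^{-d}E[Y_0^2;\,|Y_0|>b,\ Z_0\in B(x,\rho)]=0.\tag{A.9}$$
For the second property, apply the theorem to $u\mapsto P(\|\underline X_j-\underline X_0\|\le1/i\mid\underline X_0=u)$ and let $i\to\infty$, using (iv). For (A.9), apply it to the truncated conditional moments with integer $b$.

Fix such an $x$. Then $\vartheta=O(1)$. By Lemma A.1, the terms $j\ge J$ of $\Gamma$ sum to at most $Ca(\phi(J)+\sqrt a)$. Hence $\Gamma=o(a)$.

*2. The leading term.* We have $\pi f^2/a\to\kappa\sigma^2(x)$. For fixed $b$ and $s$, Lemma A.3 applied to $f^b/(2b)$, followed by a Taylor expansion of $\psi$, gives
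$$Ee^{\mathrm isS_n(f^b)/\sqrt k}=\exp\big(-s^2\|f^b\|_2^2/(2a)\big)+o(1).$$
Dividing the bound of that lemma by $\theta^2$ and letting $\theta\to0$ gives $ES_n(f^b)^2=n\|f^b\|_2^2+o(k)$. By Lemma A.4 and (A.9),
$$\lim_{b\to\infty}\limsup_n\|S_n(f-f^b)\|_2/\sqrt k=0.$$
Thus $S_n(f)/\sqrt k$ converges to $\mathcal N(0,\kappa\sigma^2(x))$, together with its second moment. Its square is therefore uniformly integrable. Lemma A.4 also gives $\|S_n(g^{11}_{x,r}-f)\|_2=O(1)$.

*3. The random radius.* Put $\tau=k^{-1/3}$ and $r_-=(1-\tau)r$. Let $G$ be $K$ or $K^2$, let $\zeta(u,y)$ have a bounded conditional second moment near $x$, and put $g_\rho=G((u-x)/\rho)\zeta$. We claim that
$$\big\|\sup_{|\rho/r-1|\le\tau}|S_n(g_\rho-g_r)|\big\|_2=o(\sqrt k).\tag{A.10}$$
Put $G_1(u)=u\cdot\nabla G(u)$ on the unit ball and $G_1=0$ outside. Then
$$g_\rho-g_{r_-}=-\int_{r_-}^\rho G_1\Big(\frac{u-x}s\Big)\zeta\,\frac{ds}s+G\Big(\frac{u-x}{\|u-x\|}\Big)\zeta\,1\{r_-<\|u-x\|\le\rho\}.$$
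By Minkowski's inequality and Lemma A.4, the integral contributes $O(\tau\sqrt k)$.

For the last term, cut the shell $r_-<\|u-x\|\le(1+\tau)r$ into $J=\lceil k^{1/4}\rceil$ shells of equal mass. Its supremum is at most the sum of three quantities: the largest centered sum at a cut radius, the largest centered sum of absolute values over one shell, and $C\tau k/J$. Each centered sum has norm $O(\sqrt{\tau k})$ by Lemma A.4. The total is $O(\sqrt{J\tau k}+\tau k/J)=O(k^{11/24})$, which proves (A.10).

*4. The limit and its moments.* Let $\mathcal E$ be the event that $|R/r-1|\le\tau$ and $\sup_{|\rho/r-1|\le\tau}|S_n(g^{10}_{x,\rho})|\le k^{3/4}$. By (A.8), (A.10) and Lemma A.4, $P(\mathcal E)\to1$. On $\mathcal E$, (A.6) and (A.10) give
$$\sqrt k\,\frac{F_{11}(R)}{F_{10}(R)}=(1+o(1))\Big(\frac{S_n(f)}{\sqrt k}+\sqrt k\,a^{p/d}\beta(x)+\Delta_n\Big),$$
where the $o(1)$ is uniform and $\|\Delta_n1_{\mathcal E}\|_2\to0$. This proves (2.1).

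Truncation does not increase the error, so $k(m_n(x)-m(x))^21_{\mathcal E}$ is uniformly integrable. If $k\ge n^\eta$, Lemma A.5 with $j=0$ gives $P(\mathcal E^c)=O(n^{-\infty})$. Since $|m_n|\le n$, the first two moments converge.

*5. The standard error.* Apply (A.10), Lemma A.4 and (A.7) with $G=K^2$. The choice $\zeta=1$ gives $F_{20}(R)=O_P(k)$. The choice $\zeta=\min\{(y-m(x))^2,b\}$, with the remainder bounded in mean by (A.9), gives $F_{22}(R)/k\to\kappa\sigma^2(x)$ in probability. Now use (A.5). ∎

### Proof of Theorem 2.2

Let $\epsilon>0$ be small. Steps 1 and 2 are uniform in $x\in D$. Put $\sigma_n^2(x)=n\pi f_x^2$, which is of exact order $k$ by (iii′). Let $L\in[\sqrt n,2\sqrt n)$ be dyadic, and define
$$U_l(x)=\sigma_n(x)^{-1}\sum_{t=1-l}^{n-l}f_x(Z_t),\qquad0\le l<L.$$

*1. Linearization.* Work on the event of Lemma A.5, and put $\tau=n^{2\epsilon}k^{-1/2}$. By (A.8), $|R/r-1|\le\tau$. Then (A.6) and (A.7) give
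$$F_{10}(R)\sim k,\qquad F_{20}(R)=O(k),\qquad F_{22}(R)=\sigma_n^2+O(n^{2\epsilon}\sqrt k),$$
$$F_{11}(R)=S_n(f)+O\big(ka^{p/d}+n^{3\epsilon}\sqrt k\,\delta_n\big).$$
Both $S_n(f)$ and $F_{11}(R)$ are $O(n^\epsilon\sqrt k)$. By (A.5),
$$F_{10}(R)s_n=\sigma_n\big(1+O(n^{2\epsilon}k^{-1/2})\big).$$
Applying Lemma A.5 to the two end intervals gives $|U_l-U_0|\le Cn^\epsilon(1+\sqrt{La})/\sqrt k$. Hence, with probability $1-O(n^{-\infty})$,
$$\sup_{x\in D}\max_{l<L}|T_n(x)-U_l(x)|\le\Delta:=Cn^{3\epsilon}(\delta_n+n^{-1/4})+C\sqrt k\,a^{p/d}.\tag{A.11}$$
Note that $n^{-1/4}\le\max(k^{-1/2},\sqrt a)$.

*2. Normal approximation of $U_0$.* Take $b=n^\epsilon$. By (iii′), $\|f-f^b\|_2=O(n^{-\infty})$. We may therefore replace $U_0$ by $S_n(f^b)/\sigma_*$, where $\sigma_*^2=n\|f^b\|_2^2$, at a cost $O(1/n)$ in the distance to $\Phi$.

Let $\theta=s/\sigma_*$ with $|s|\le\sigma_*/(8b)$, and $\psi=\pi e^{\mathrm i\theta f^b}$. Taylor's formula gives $|\psi|\le1-\theta^2\|f^b\|_2^2/3$, so that
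$$\theta^2\sum_{t<n}|\psi|^t\le C\min(s^2,1)/a.$$
By Lemma A.3,
$$|Ee^{\mathrm i\theta S_n(f^b)}-\psi^n|\le Cb^2\big(\Gamma/a+n^\epsilon\vartheta\sqrt a\big)\min(s^2,1).$$
On the same range, the classical bound for independent summands (Petrov 1975, Chapter V, Lemma 1) gives
$$|\psi^n-e^{-s^2/2}|\le C(b/\sigma_*)|s|^3e^{-s^2/3}.$$
Esseen's smoothing inequality now yields
$$\sup_z|P(U_0(x)\le z)-\Phi(z)|\le Cn^{4\epsilon}\big(k^{-1/2}+(\vartheta+\Gamma a^{-3/2})\sqrt a\big).\tag{A.12}$$

*3. Almost every point.* Choose $C_0$ with $2r\le C_0a^{1/d}$ on $D$. Put $B_i(x)=B(x,C_02^{-i/d})$ and
$$\Theta_i(x)=1+2^i\lambda(B_i(x))+2^{3i/2}\sum_{1\le j\le2^{(i+1)/2}}P(Z_0,Z_j\in B_i(x)).$$
If $2^{-i-1}<a\le2^{-i}$, then $\vartheta+\Gamma a^{-3/2}\le C\Theta_i(x)$.

By Fubini's theorem, $\int\lambda(B_i(x))\,dx\le C2^{-i}$. By (iv′), $\int P(Z_0,Z_j\in B_i(x))\,dx\le C4^{-i}$. Therefore
$$\sup_i\int_D\Theta_i\,d\mu<\infty.\tag{A.13}$$
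It follows that $\sum_ii^{-2}\Theta_i(x)<\infty$ almost everywhere on $D$. At such points $\Theta_i(x)=O(i^2)=O(\log^2n)$. Now (A.11) and (A.12) give (2.2), after renaming $\epsilon$ and exhausting $\mathcal O$ by compact sets.

*4. The forecast origin.* By stationarity, $(U_l(\cdot),\underline X_{n+1})$ has the law of $(U_0(\cdot),\underline X_{n+1+l})$. Let $\chi$ be bounded and Borel. Lemma A.2 holds for all functions simultaneously, so at time $n$ it applies to the $\mathcal F_n$-measurable function $(u,y)\mapsto\chi(U_0(u))1_D(u)$. This gives
$$\frac1L\sum_{l=0}^{L-1}E\big[\chi(U_l(\underline X_{n+1}));\,\underline X_{n+1}\in D\big]=\int_DE\chi(U_0(x))\,d\mu(x)+O\big(\|\chi\|_\infty n^{-1/4+\epsilon}\big).\tag{A.14}$$
By (A.11), up to $O(n^{-\infty})$, the probability $P(T_n(\underline X_{n+1})\le z,\ \underline X_{n+1}\in D)$ lies between the left sides of (A.14) for $\chi=1_{(-\infty,z-\Delta]}$ and $\chi=1_{(-\infty,z+\Delta]}$. Integrating (A.12) with the help of (A.13) proves (2.3). ∎

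### Proof of Corollary 2.1

When $s_n>0$, coverage is the event $|T_n|\le\Phi^{-1}(1-\alpha/2)$. Part 1 follows from Theorem 2.1 and Slutsky's lemma. Part 2 follows from Theorem 2.2, since step 1 of its proof shows that $s_n>0$ throughout $D$ with probability $1-O(n^{-\infty})$. ∎

### Proof of Theorem 3.1

*1. Construction.* Let $h$ be an even, compactly supported $C^\infty$ density equal to $1/4$ on $[-1,1]$. Take independent variables $V_t\sim h$ and $\omega_t\sim\mathcal N(0,1)$, $t\in\mathbb Z$. We shall define $\xi_t=\omega_t+G_t$ and
$$X_{t+1}=\begin{cases}V_{t+1},&|V_{t+1}|\le1,\\ |V_{t+1}|\operatorname{sgn}\xi_t,&|V_{t+1}|>1.\end{cases}$$

The feedback $G_t$ is a sum over countably many *rules* $(I,\ell,\alpha,b)$, where $I\subset[-1,1]$ is an interval, $\ell\ge1$ is an integer and $\alpha,b>0$. A rule acts only when $V_t\in I$. It averages $\xi_s$ over the last $\ell$ times $s<t$ with $V_s\in I$, truncates the average to $[-b/\sqrt\ell,b/\sqrt\ell]$, and multiplies the result by $\alpha$.

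The rules form groups, and intervals from different groups are disjoint. We require:

- (a) In each group, $b$ is constant and $\sum\alpha1_I\le\bar\alpha<1$. The numbers $b$ and $\bar\alpha$ may depend on the group.
- (b) $\sum\alpha b\ell^{-1/2}1_I\le1$, so that $|G_t|\le1$.
- (c) If two trajectories of $(V,\xi)$ agree at all times $t\ge1$, then $\sum_{t\ge1}(G_t-G_t')^2\le1$.

The square summability in (c) follows an idea of Johansson and Öberg (2003).

Fix $V$ and a group. Let $\mathsf A_{ts}$ be the sum of $\alpha/\ell$ over the rules through which $\xi_s$ enters $G_t$. The row and column sums of $\mathsf A$ are at most $\bar\alpha$. The feedback therefore contracts differences in both $\ell^\infty$ and $\ell^2$, and iteration from $G=0$ defines a stationary causal solution. Given $V$, the groups are independent. In each group, $\xi$ is an odd, nondecreasing function of $\omega$, with $\ell^2$ Lipschitz constant at most $(1-\bar\alpha)^{-1}$.

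*2. The hypotheses.* Given $V_t$ and the past, $\xi_t$ is $\mathcal N(G_t,1)$. By (c) and the chain rule, the laws of the future of $(V,\xi)$ under any two pasts have relative entropy at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So $\phi(1)\le1/2$ for $(V,\xi)$.

The conditional probabilities of a future tail event given the past thus have oscillation at most $1/2$, and they converge to its indicator. The tail is therefore trivial, and the process is mixing in the ergodic-theoretic sense. For a stationary process with this property, $\phi(1)<1$ implies $\phi(j)\to0$ (Bradley 1980). This gives (i).

Given $V$, each $\operatorname{sgn}\xi_t$ is a fair sign, by oddness. If $|V_0|>1$, then $\xi_0=\omega_0$ is independent of $\xi_{-1}$. Hence $(X_0,X_1)$ has density $h\otimes h$, which gives (ii), (iii′) and $m=0$. Condition (iv′) follows from $|X_t|=|V_t|$.

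*3. Two inequalities.* In this step everything is conditional on $V$, and all times belong to one group. Put $H_t=2\Phi(G_t)-1$. The variables $\operatorname{sgn}\xi_t-H_t$ are bounded martingale differences. For finitely many constants $u_t$, the sum $\sum u_tH_t$ is a centered Lipschitz function of $\omega$. Azuma's inequality and Gaussian concentration give
$$\Big\|\sum u_t\operatorname{sgn}\xi_t\Big\|_4\le C(1-\bar\alpha)^{-1}\Big(\sum u_t^2\Big)^{1/2}.\tag{A.15}$$

Next, suppose $(1-\bar\alpha)b\ge13\sqrt J$. For $s<t$, and $F=\omega_s$ or $F=\operatorname{sgn}\xi_s$, we claim that
$$E[F\operatorname{sgn}\xi_t]\ge c_0\sum_{j=1}^J(\mathsf A^j)_{ts},\tag{A.16}$$
with an absolute constant $c_0>0$.

Let primes denote replacement of $\omega_s$ by an independent copy. The conditional means of $F$ and $H_t$ given $(\omega_u)_{u\ne s}$ are centered and nondecreasing, so their covariance is nonnegative by Harris's inequality. Therefore
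$$E[F\operatorname{sgn}\xi_t]=E[FH_t]\ge\tfrac12E[(F-F')(H_t-H_t')],$$
and the last integrand is nonnegative.

The event $\Omega=\{\omega_s>1,\ \omega_s'<-1\}$ has probability above $1/40$. On $\Omega$ we have $\xi\ge\xi'$ and
$$F-F'\ge2,\qquad \xi_s-\xi_s'\ge2,\qquad H_t-H_t'\ge2\Phi'(1)(G_t-G_t').$$
Expand $(\mathsf A^j)_{ts}$ as a sum of weights $\prod(\alpha/\ell)$ over chains of $j$ rule applications leading from $s$ to $t$. By iteration, on $\Omega$ the difference $G_t-G_t'$ is at least twice the total weight of the chains along which no truncation acts in either copy.

By the Gaussian Poincaré inequality, an average over $\ell$ times has second moment at most $(1-\bar\alpha)^{-2}/\ell$. A given chain with $j\le J$ therefore meets a truncation with probability at most $2J/((1-\bar\alpha)b)^2<1/80$. This proves (A.16).

*4. Part 1.* For $i\ge2$, group $i$ consists of $N_i$ rules on one interval $I_i$, with
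$$\ell=2,4,\dots,2^{N_i},\qquad\alpha=(1-1/i)/N_i,\qquad b=13i^{3/2}.$$
Thus $\bar\alpha=1-1/i$, and (A.16) holds with $J=i$.

At the $j$th visit to $I_i$ after time 0, only the rules with $\ell\ge j$ see the past. A change of past alters $G_t$ by at most $7b/(N_i\sqrt j)$, and not at all if $j>2^{N_i}$. Choosing $N_i$ with $49b^2(1+N_i)/N_i^2\le2^{-i}$ ensures (b) and (c).

Here $r=2k/n$. Let $I_i=[r/4,r/2]$, evaluated at $n=n_i$. Choose $n_i$ increasing so fast that these intervals are disjoint subsets of $(0,1)$ and $k(n_i)\ge i^22^{N_i}$.

Take $n=n_i$ and $x=0$, and let $\mathcal T$ be the set of visits to $I_i$ in $[1,n]$. Its size is binomial with mean $k/8$. The indicators of $|V_{t+1}|>1$ at successive visits are independent fair coins. With probability tending to one, $V$ therefore has the following properties:

- $3r/4\le R<1$ and $|\mathcal T|\le k$;
- at least $k/20$ elements of $\mathcal T$ come after the first $i2^{N_i}$ and satisfy $|V_{t+1}|>1$.

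Condition on such a $V$, and put
$$\Sigma=\sum_{t\in\mathcal T}u_t\operatorname{sgn}\xi_t,\qquad u_t=K(V_t/R)\,|V_{t+1}|\,1\{|V_{t+1}|>1\}\ge0 .$$
For each of the elements just singled out, $u_t\ge c$, and $\sum_{s\in\mathcal T}(\mathsf A^j)_{ts}=(1-1/i)^j\ge1/4$ for $j\le i$. All the terms $E[\omega_s\operatorname{sgn}\xi_t]$ are nonnegative, so (A.16) gives
$$E\Big[\Sigma\sum_{s\in\mathcal T}\omega_s\Big]\ge cik.$$
Hence $\|\Sigma\|_2\ge ci\sqrt k$, while $\|\Sigma\|_4\le Ci\sqrt k$ by (A.15). The Paley–Zygmund inequality gives $P(|\Sigma|\ge ci\sqrt k)\ge c$.

Given $V$, $\Sigma$ is symmetric and independent of the rest of the numerator of $m_n(0)$. The denominator is fixed and at most $k\|K\|_\infty$. So $P(\sqrt k\,|m_n(0)-z_n|\ge ci)\ge c$ for all large $i$, with $c$ independent of $i$. This proves part 1.

*5. Part 2.* Let $n_i=2^{2^i}$ for $i\ge1$. Partition $[-1,1]$ into $M_i=\lceil4n_i/k(n_i)\rceil$ equal cells, and give each cell a rule with
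$$\ell=1,\qquad b=26,\qquad\alpha_i=2^{-i}/(52\sqrt{M_i}).$$
All these rules form one group with $\bar\alpha=1/2$. Conditions (a) and (b) hold, and so does (A.16) with $J=1$. A change of past affects level $i$ only at the first visit to each cell. The effect has $\ell^2$ norm at most $52\alpha_i\sqrt{M_i}=2^{-i}$, which gives (c).

Take $n=n_i$ and $x$ in a compact $D\subset\mathcal O$. Then $S_n(f_x)=W+\sum_{t=1}^nu_t\operatorname{sgn}\xi_t$, where $W$ depends only on $V$ and
$$u_t=K((V_t-x)/r)\,|V_{t+1}|\,1\{|V_{t+1}|>1\}\ge0 .$$
With no rules, the series would be independent and $S_n(f_x)$ would be a sum of martingale differences. This shows that $\sigma_n^2=E(W^2+\sum u_t^2)$. By (A.16),
$$ES_n(f_x)^2\ge\sigma_n^2+2c_0\alpha_i\,E\sum u_su_t,$$
where the sum runs over consecutive visits $s<t$ in $[1,n]$ to the level-$i$ cell containing $x$.

That cell has length at most $r/4$ and mass asymptotic to $a/8$. By the law of large numbers, the last sum is at least $ck$ with probability tending to one. Hence, uniformly on $D$,
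$$EU_0(x)^2\ge1+c\sqrt a/\log n .$$

Let $\chi(y)=\min(y^2,n^{2\epsilon})$. By (A.1), $E\chi(U_0(x))=EU_0(x)^2-O(n^{-\infty})$. Since $1/2<\gamma<3/4$ and $\delta_n=k^{-1/2}$, we have $n^{3\epsilon}\Delta=o(\sqrt a/\log n)$ for small $\epsilon$. So (A.11) and (A.14) show that both
$$E\chi(T_n(x))\qquad\text{and}\qquad E[\chi(T_n(\underline X_{n+1}))\mid\underline X_{n+1}\in D]$$
are at least $1+c\sqrt a/\log n$, the second when $\mu(D)>0$.

Finally, $\int\chi\,d\Phi\le1$, and $\chi$ has total variation $2n^{2\epsilon}$. Integration by parts shows that both Kolmogorov distances are at least $cn^{-2\epsilon}\sqrt a/\log n$. As $\epsilon$ is arbitrarily small, part 2 follows. ∎
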